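# Loss of Piecewise Constancy under TV Regularization with Rectilinear Anisotropy on Flat Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirisits, Setterqvist and Scherzer proved that, on rectilinear domains of any dimension, the $\ell^1$-anisotropic Rudin-Osher-Fatemi model maps data which are piecewise constant on boxes to solutions of the same kind. We ask whether this remains true under periodic boundary conditions. It does for every period lattice in the plane, but it fails for some lattices in every dimension $n\ge3$. For three-dimensional lattices whose third coordinates form a discrete set, we give a necessary and sufficient arithmetic condition and show that the solution always takes at most countably many values. In dimension four, a periodic array of congruent boxes can have a nonconstant Lipschitz continuous solution.

## 1 Introduction

We study the Rudin-Osher-Fatemi (ROF) model [13] with $\ell^1$-anisotropy and periodic boundary conditions. Given a lattice $\Lambda\subset\mathbb R^n$, a function $f$ on the torus $T=\mathbb R^n/\Lambda$ and $\alpha>0$, let $u$ be the minimizer of
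$$
\frac12\|u-f\|_{L^2(T)}^2+\alpha J(u),\qquad J(u)=\sum_{i=1}^n|D_iu|(T). \tag{1}
$$
A function is called PCR if it is locally a finite linear combination of indicator functions of axis-parallel boxes.

If $T$ is replaced by a finite union of boxes, then $u$ is PCR whenever $f$ is. This is due to Łasica, Moll and Mucha [10, Thm. 5] for $n=2$, and to Kirisits, Setterqvist and Scherzer [7, Thm. 3.6] for all $n$. The theorem makes the model finite-dimensional, and it underlies the universal minimality result of [6]. Both proofs place the jumps of $u$ on the grid obtained by prolonging the faces of $f$ to hyperplanes. On a rectangular torus, such as the one used in [5], this grid is still finite. For a general lattice the datum has finitely many pieces, but its grid may be dense. We know of no earlier result for this situation.

It turns out that the planar theorem extends to all tori, while the $n$-dimensional one does not. We call a lattice in $\mathbb R^3$ *layered* if its third coordinates form a discrete set. An example is the period lattice of a video in which a periodic pattern drifts from frame to frame. We call a lattice *resonant* if the closure of the $x_3$-axis in $T$ is a two-dimensional torus not parallel to a coordinate plane. Our results for PCR data are as follows.

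- For $n=2$ and every lattice, $u$ is PCR (Theorem 3.2).
- For $n=3$ and a layered lattice, $u$ is PCR for all $f$ and $\alpha$ if and only if the lattice is not resonant. In both cases $u$ takes at most countably many values (Theorems 3.2 and 4.1).
- For every resonant lattice, layered or not, some solution has infinitely many values and a level set bounded by oblique planes (Theorem 4.1).
- For $n=4$ there are lattices for which the indicator function of a single box in $T$, with $\alpha=1/256$, has the solution
$$
u(x)=\min\Big\{\tfrac38,\max\big\{\tfrac18,\operatorname{dist}(x_1+x_2,\mathbb Z)\big\}\Big\}
$$
(Theorem 4.3). Every edge of the datum has disappeared.

The examples also give lower bounds in the setting of [7]. If the last datum is restricted to a cube of side $2R$, the solution is PCR, but it takes at least $c\sqrt R$ values on each of at least half of the period cells (Corollary 4.4).

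The positive results rest on a local version of the averaging operator of [7], applied to one level set at a time. The counterexamples borrow from the theory of uniform distribution. In dimension three we use Hecke's intervals of bounded remainder [4]. In dimension four we use Laczkovich's discrepancy argument [9] and the construction of bounded flows by Marks and Unger [11], both developed for squaring the circle.

Section 2 collects definitions and standard facts about level sets. The positive results are proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 gives a summary and names the case left open.

## 2 Mathematical preliminaries

### 2.1 Periodic PCR functions

Throughout, $n\ge2$, lattices have full rank, and boxes are bounded and axis-parallel. Sets and functions on $T$ are identified with periodic ones on $\mathbb R^n$. Null sets are disregarded when the values of a function are counted. We write $\pi_i(x)=x_i$ and call the direction $e_3$ *vertical*.

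Let $PCR(T)$ be the set of periodic functions whose restriction to every box is a finite linear combination of indicator functions of boxes. For $f\in L^1(T)$ put
$$
\Sigma_i=\operatorname{supp}D_if\subset\mathbb R^n .
$$
Then $f\in PCR(T)$ if and only if, for each $i$, every bounded part of $\Sigma_i$ lies in finitely many hyperplanes $\{x_i=c\}$. In this case $f$ takes finitely many values, and $\pi_i(\Sigma_i)$ is a finite union of cosets of $\pi_i(\Lambda)$. We say that $\Lambda$ *preserves PCR* if the minimizer of (1) lies in $PCR(T)$ for all $f\in PCR(T)$ and all $\alpha>0$.

For $n=3$ let
$$
\Xi=\{\xi\in\mathbb R^3:\ \xi_3=0,\ \xi\cdot\lambda\in\mathbb Z\text{ for all }\lambda\in\Lambda\}.
$$
By Kronecker's theorem, the closure of the vertical axis in $T$ is the set of all $x$ such that $\xi\cdot x\in\mathbb Z$ for every $\xi\in\Xi$. Thus vertical lines are dense in $T$ if $\Xi=\{0\}$, and closed if $\Xi$ has rank two. The lattice is *resonant* if
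$$
\Xi=\mathbb Z\,(p,q,0)\qquad\text{with }pq\neq0 .
$$
Each vertical half-line is then dense in one of the oblique tori $\{px_1+qx_2\equiv c \bmod 1\}$. The lattice is *layered* if $\pi_3(\Lambda)$ is discrete.

**Example 2.1.** Suppose that a $\mathbb Z^2$-periodic image is shifted by $\theta\in\mathbb R^2$ from one frame to the next, and that each frame lasts for a time $h$. The resulting video is periodic with respect to the layered lattice
$$
\Lambda(\theta,h)=\mathbb Ze_1+\mathbb Ze_2+\mathbb Z(\theta_1,\theta_2,h).
$$
Here $\Xi$ consists of the integer vectors $(p,q,0)$ with $p\theta_1+q\theta_2\in\mathbb Z$. The lattice is not resonant if $\theta$ is rational, or if $1,\theta_1,\theta_2$ are rationally independent. It is resonant if $\theta_1$ is irrational and $\theta_1+\theta_2$ is rational. Hence the resonant velocities form a dense null set.

### 2.2 Level sets of the ROF minimizer

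From now on $f\in PCR(T)$. Since $J$ is convex and one-homogeneous, $u$ minimizes (1) if and only if
$$
\int_T(f-u)w\,dx\le\alpha J(w)\quad\text{for all }w\in L^2(T),\text{ with equality for }w=u. \tag{2}
$$
Let $E_t=\{u>t\}$ and $\chi_t=\mathbf 1_{E_t}$. For $w:T\to[0,1]$ define
$$
F_t(w)=\alpha J(w)+\int_T(t-f)w\,dx .
$$
We call $t$ *regular* if $|\{u=t\}|=0$. All but countably many $t$ are regular. The next two lemmas are standard. Compare [2] for the first one, and see [1] for the facts about sets of finite perimeter.

**Lemma 2.1.** *For every $t$ the function $\chi_t$ minimizes $F_t$. For regular $t$ it is the only minimizer.*

*Proof.* By (2), $f-u$ has mean zero. The coarea formula therefore gives
$$
\int_{\mathbb R}\Big(\alpha J(\chi_t)-\int_T(f-u)\chi_t\,dx\Big)dt=\alpha J(u)-\int_T(f-u)u\,dx=0 .
$$
So $w=\chi_t$ gives equality in (2) for almost every $t$. Approximating $t$ from above and using lower semicontinuity, we obtain equality for every $t$. Consequently
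$$
F_t(w)-F_t(\chi_t)\ge\int_T(t-u)(w-\chi_t)\,dx=\int_T|u-t|\,|w-\chi_t|\,dx. \qquad\square
$$

**Remark 2.1.** Let $\Lambda_0$ be either $\{0\}$ or one of the groups $\Lambda_i=\{\lambda\in\Lambda:\lambda_i=0\}$, and write $\Lambda=\Lambda_0\oplus\Lambda'$. Every compact subset of $\mathbb R^n/\Lambda_0$ embeds in the torus $\mathbb R^n/(\Lambda_0\oplus m\Lambda')$ for large $m$. By uniqueness, the ROF minimizer on this larger torus is $\Lambda$-periodic, so it equals $u$. Hence, for regular $t$, every nontrivial $[0,1]$-valued modification of $\chi_t$ on a compact subset of $\mathbb R^n/\Lambda_0$ strictly increases $F_t$.

We write $\partial E=\operatorname{supp}D\mathbf 1_E$ and $S_i^t=\operatorname{supp}D_i\chi_t\subset\partial E_t$.

**Lemma 2.2.** *There is a constant $C_0$, independent of $t$, such that*
$$
\mathcal H^{n-1}(\partial E_t)\le C_0,\qquad |\{x\in T:\operatorname{dist}(x,\partial E_t)\le r\}|\le C_0r\quad(r>0).
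$$
*Both $E_t$ and its complement have positive lower density at every point of $\partial E_t$.*

*Proof.* If $|t|>\|f\|_\infty$, then $\chi_t$ is constant. Otherwise $|t-f|\le\alpha M$ with $M=2\|f\|_\infty/\alpha$, and comparison with $0$ yields $J(\chi_t)\le M|T|$.

Let $x\in\partial E_t$ and $m(r)=|E_t\cap B_r(x)|>0$. We compare $E_t$ with $E_t\setminus B_r(x)$ and apply the isoperimetric inequality. For almost every small $r$ this gives
$$
c_n\,m(r)^{(n-1)/n}\le J(\mathbf 1_{E_t\cap B_r(x)})\le2\sqrt n\,m'(r)+Mm(r).
$$
For $r\le r_0(M,\Lambda)$ the last term can be absorbed, and integration gives $m(r)\ge cr^n$. The same argument applies to the complement. By the relative isoperimetric inequality, $|D\chi_t|(B_r(x))\ge c'r^{n-1}$. A maximal $2r$-separated subset of $\partial E_t$ therefore has at most $Cr^{1-n}$ points. Both estimates follow. $\square$

## 3 Local averaging

Fix $i$ and write $\mathbb R^n/\Lambda_i=\mathbb R\times Y_i$, where the first factor is the coordinate $x_i$. The sets $\{c\}\times Y_i$, equipped with their flat metric, are called *leaves*. Each leaf is mapped injectively into $T$, possibly with dense image. By a *leaf component* of $S_i^t$ we mean a connected component of its intersection with a leaf.

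**Lemma 3.1.** *If $t$ is regular, then every compact leaf component of $S_i^t$ meets $\Sigma_i$.*

*Proof.* Let $K=\{y\in Y_i:(c,y)\in S_i^t\}$. Suppose that $K_0$ is a compact component of $K$ such that $\{c\}\times K_0$ misses $\Sigma_i$. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space has a basis of compact open neighbourhoods. Take a small such neighbourhood of $K_0$ in $K$ and thicken it slightly in $Y_i$. We obtain a relatively compact open set $U\supset K_0$ such that $\partial U$ misses $K$ and $\{c\}\times\overline U$ misses $\Sigma_i$.

For small $\varepsilon>0$, the set $[c-\varepsilon,c+\varepsilon]\times\partial U$ misses $S_i^t$, and $f$ is independent of $x_i$ in $Z=(c-\varepsilon,c+\varepsilon)\times U$. Define
$$
w(x_i,y)=\frac1{2\varepsilon}\int_{c-\varepsilon}^{c+\varepsilon}\chi_t(r,y)\,dr\quad\text{in }Z,\qquad w=\chi_t\quad\text{elsewhere}.
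$$
Near the lateral boundary of $Z$, the function $\chi_t$ is already independent of $x_i$. Hence $w-\chi_t$ has compact support in $I\times U$, where $I=(c-2\varepsilon,c+2\varepsilon)$.

Replacing a function of one variable by its mean on an interval does not increase its variation. Thus $|D_iw|(I\times U)\le|D_i\chi_t|(I\times U)$. For $j\ne i$, convexity gives
$$
|D_jw|(I\times U)=\int_I|D_jw(r,\cdot)|(U)\,dr\le\int_I|D_j\chi_t(r,\cdot)|(U)\,dr=|D_j\chi_t|(I\times U).
$$
The volume term of $F_t$ does not change. By Remark 2.1 we have $w=\chi_t$. So $D_i\chi_t=0$ in $Z$, which contradicts $\{c\}\times K_0\subset S_i^t$. $\square$

**Remark 3.1.** Suppose that $\pi_i(\Lambda)$ is discrete. Then $Y_i$ is compact, and so are all leaf components. The set $\pi_i(\Sigma_i)\cup\pi_i(\Lambda)$ cuts $\mathbb R$ into consecutive open intervals $I_k$, $k\in\mathbb Z$, whose lengths are at least some $\delta_i>0$. By Lemma 3.1, the datum and all $\chi_t$ with regular $t$ are independent of $x_i$ in each *layer* $\{x_i\in I_k\}$. In particular, for $j\neq i$, every point of $S_j^t$ lies on a segment in $S_j^t$ which is parallel to $e_i$ and has length $\delta_i$.

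When the leaves are not compact, it remains to exclude unbounded leaf components.

### 3.1 Preservation of piecewise constancy

**Theorem 3.2.**

1. *Every layered, non-resonant lattice in $\mathbb R^3$ preserves PCR.*
2. *Every lattice in $\mathbb R^2$ preserves PCR.*
3. *For every layered lattice in $\mathbb R^3$, every $f\in PCR(T)$ and every $\alpha>0$, the minimizer $u$ takes at most countably many values.*

*Proof.* We use Lemmas 3.3 and 3.4, which are proved below.

(1) We claim that the leaf components of $S_1^t$ and $S_2^t$ have bounded diameter, uniformly over all regular $t$.

If $\Xi=\{0\}$, choose $\varepsilon$ with $2C_0\varepsilon<|T|$. Then choose $\rho$ so large that vertical segments of length $\rho$ are $\varepsilon$-dense in $T$. By Lemma 2.2, for each $t$ some point has distance greater than $2\varepsilon$ from $\partial E_t$. So condition (a) of Lemma 3.3 holds for all $t$. If $\Xi$ has rank two, condition (b) holds for some $\rho$. If $\Xi$ has rank one, we may assume that it is generated by $(0,q,0)$. Then $\pi_2(\Lambda)$ is discrete, so condition (c) applies to $S_1^t$, while $Y_2$ is compact. This proves the claim.

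Since $Y_3$ is compact as well, there is a common bound $R$ for $i=1,2,3$. Leaf components are closed, so they are now compact. By Lemma 3.1,
$$
S_i^t\subset\{x:\ \text{there is }y\in\Sigma_i\text{ with }y_i=x_i\text{ and }|x-y|\le R\}. \tag{3}
$$
The set on the right is closed, and each bounded part of it lies in finitely many planes $\{x_i=c\}$. It contains the support of $D_iu=\int D_i\chi_t\,dt$. Hence $u\in PCR(T)$.

(2) Apply (1) to $\Lambda\times\mathbb Z$, for which $\Xi$ has rank two. If the datum is independent of $x_3$, then so is the minimizer, by uniqueness.

(3) We may assume that $\Lambda$ is resonant. Let $\mathcal T$ be the set of regular $t$ for which $\partial E_t$ contains no plane $\{px_1+qx_2=c\}$. By Lemma 3.4, $\mathbb R\setminus\mathcal T$ is countable.

For $t\in\mathcal T$, no vertical half-line lies in the closed set $\partial E_t$. By compactness of $T$, condition (a) of Lemma 3.3 holds with constants depending on $t$. So (3) holds with some $R=R(t)$. Thus $\chi_t$ is PCR, and its faces lie in the countably many planes $\{x_i=c\}$ with $c\in\pi_i(\Sigma_i)$. There are only countably many such indicator functions.

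Divide $\mathcal T$ into the countably many classes on which $\chi_t$ is the same. If $t\le t'$ belong to one class, then $|\{t\le u\le t'\}|=0$. Hence $|\{u\in\mathcal T\}|=0$. $\square$

**Lemma 3.3.** *Let $\Lambda\subset\mathbb R^3$ be layered and let $\rho,\varepsilon>0$. There is an $R$, independent of $t$, with the following property. If $t$ is regular and one of the conditions*

- *(a) every vertical segment of length $\rho$ contains a point at distance greater than $\varepsilon$ from $\partial E_t$,*
- *(b) $\rho e_3\in\Lambda$,*
- *(c) $\pi_2(\Lambda)$ is discrete and $2\varepsilon\le\delta_2$,*

*holds, then all leaf components of $S_1^t$ have diameter at most $R$. The same is true with the indices $1$ and $2$ exchanged.*

*Proof.* Let $\widetilde K=S_1^t\cap\{x_1=c\}$, regarded as a subset of the $(x_2,x_3)$-plane, and let $K$ be its image in $Y_1$. For $y\in\widetilde K$ put
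$$
Q_y=[y_2-\varepsilon,y_2+\varepsilon]\times[y_3-\rho,y_3+\rho].
$$
Call $y$ *wide* if $\pi_2(\widetilde K\cap Q_y)$ contains $[y_2-\varepsilon,y_2]$ or $[y_2,y_2+\varepsilon]$. Set $d=2\varepsilon+2\rho+\delta_3$.

Suppose first that $y$ is not wide. By Remark 3.1 this cannot happen in case (c). There are $a<y_2<b$, both within $\varepsilon$ of $y_2$, such that the lines $x_2=a$ and $x_2=b$ miss $\widetilde K\cap Q_y$.

In case (a), choose $a'<y_3<b'$, both within $\rho$ of $y_3$, such that $(c,y_2,a')$ and $(c,y_2,b')$ have distance greater than $\varepsilon$ from $\partial E_t$. Put $W=(a,b)\times(a',b')$. In case (b), put $W=(a,b)\times\mathbb R$.

In both cases $\partial W$ misses $\widetilde K$. Therefore the image of $\widetilde K\cap W$ in $Y_1$ is compact and relatively open in $K$, and it lies in the image of $Q_y$. The component of $K$ through $y$ thus has diameter at most $d$.

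Suppose next that $y$ is wide. Each point of $\widetilde K$ lies on a vertical segment in $\widetilde K$ of length $\delta_3$. By Fubini's theorem, the part of $\widetilde K$ within distance $d$ of $y$ has area at least $\varepsilon\delta_3$. On discs of radius $d$, the projection to $Y_1$ is at most $m$-to-one, with $m=m(d,\Lambda)$. So the part of $K$ within distance $d$ of $y$ has area at least $\varepsilon\delta_3/m$.

Now let a component of $K$ have diameter greater than $3dN$, where $N\ge1$ is an integer. All its points are wide. Being connected, it contains points at distances $0,3d,\dots,3dN$ from a suitable one of its points. The balls of radius $d$ about them are disjoint. Since the leaf is mapped injectively into $T$, Lemma 2.2 gives $(N+1)\varepsilon\delta_3/m\le C_0$. This bounds $N$. $\square$

**Lemma 3.4.** *Let $\Lambda\subset\mathbb R^3$ be layered and resonant. There are at most countably many regular $t$ for which $\partial E_t$ contains a plane $\{px_1+qx_2=c\}$.*

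*Proof.* Let $\ell\times\mathbb R\subset\partial E_t$ be such a plane. In the $k$-th horizontal layer, $E_t$ has the form $E^k\times I_k$, and $\ell\subset\partial E^k$. By Lemma 2.2, every point of $\partial E^k$ belongs to the essential boundary of $E^k$. Hence $|D\mathbf 1_{E^k}|$ is the restriction of $\mathcal H^1$ to $\partial E^k$, see [1, Thms. 3.59, 3.61].

*Step 1: near almost every $y\in\ell$, the set $E^k$ is a half-plane bounded by $\ell$.* Let $\mu$ be the restriction of $\mathcal H^1$ to $\partial E^k\setminus\ell$. For almost every $y\in\ell$ we have $\mu(B_r(y))=o(r)$. So there are arbitrarily small $r$ for which the circle $\partial B_r(y)$ meets $\partial E^k$ only on $\ell$.

Near the two open half-circles, $\mathbf 1_{E^k}$ equals constants $c^+$ and $c^-$. Throughout the $k$-th layer, replace $\mathbf 1_{E^k}$ by $c^\pm$ in the corresponding half-discs. Let $G\subset B_r(y)$ be the set on which it has changed.

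No variation is created on the circle. None is added on the diameter, where $\mathbf 1_{E^k}$ already jumps almost everywhere. The planar variation therefore drops by at least $\mu(B_r(y))$. By the relative isoperimetric inequality in a half-plane, this is at least $c_1|G|^{1/2}$, with an absolute constant $c_1>0$. The vertical variation grows by at most $2|G|$. Minimality gives
$$
\alpha c_1|I_k|\,|G|^{1/2}\le\big(2\alpha+|I_k|\,\|f-t\|_\infty\big)|G| .
$$
For small $r$ this forces $|G|=0$. Finally, $c^+\ne c^-$ because $y\in\partial E^k$.

*Step 2: $f-t$ has a bounded primitive along some vertical line.* Choose $y\in\ell$ such that Step 1 applies for every $k$, and such that $y_i\notin\pi_i(\Sigma_i)$ for $i=1,2$. Near $y$, in the $k$-th layer, $f$ equals a constant $f_k$ and
$$
E^k=\{\sigma_k(px_1+qx_2-c)>0\},\qquad\sigma_k\in\{-1,1\}.
$$
Fix $a\le b$. Let $\Delta$ be a sufficiently small right triangle near $y$, with hypotenuse on $\ell$ and axis-parallel legs. In the layers $a,\dots,b$, replace $\chi_t$ by $1-\chi_t$ above $\Delta$.

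The hypotenuse has the same $\ell^1$-length as the two legs together, so the horizontal variation is unchanged. The vertical variation changes by $(\sigma_{a-1}\sigma_a+\sigma_b\sigma_{b+1})|\Delta|$. The volume term changes by $\pm|\Delta|\sum_{k=a}^b\sigma_k(f_k-t)|I_k|$, where the sign depends on the side of $\ell$ on which $\Delta$ lies. Remark 2.1, applied for both sides, yields
$$
\Big|\sum_{k=a}^b\sigma_k(f_k-t)|I_k|\Big|<\alpha(\sigma_{a-1}\sigma_a+\sigma_b\sigma_{b+1}).
$$
The choice $a=b$ shows that all $\sigma_k$ are equal. Hence
$$
\Big|\sum_{k=a}^b(f_k-t)|I_k|\Big|<2\alpha\qquad\text{for all }a\le b. \tag{4}
$$

*Step 3: (4) is possible for countably many $t$ only.* This is an instance of Oren's theorem on step functions with bounded ergodic sums [12]. We include the argument.

The lattice vectors parallel to $\ell\times\mathbb R$ form a group of rank two, whose third coordinates make up a group $h\mathbb Z$ with $h>0$. The line $\ell\times\{0\}$ projects to a circle in $T$, which we identify with $\mathbb R/\mathbb Z$. Translation by $he_3$ acts on this circle as a rotation. Its angle $\vartheta$ does not depend on $c$, and it is irrational because vertical lines are not closed.

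Consider the step function $\psi(z)=\int_0^hf(z,r)\,dr$ on the circle. Its values lie in a finite set independent of $c$. Let $V$ be the additive group generated by this set. By (4), the ergodic sums of $\psi-th$ are bounded along an orbit which avoids the discontinuities of $\psi$.

Split every point on the orbits of the discontinuities into a left and a right copy. The circle becomes a compact metrizable space on which $\psi$ is continuous and the rotation is a minimal homeomorphism. The Gottschalk–Hedlund theorem [3] states that, on such a system, a continuous function with bounded ergodic sums at one point is the coboundary of a continuous function. Thus $\psi-th=g(\cdot+\vartheta)-g$ with $g$ continuous on the split circle.

On the original circle, $g$ has one-sided limits everywhere. Its jumps therefore tend to zero along every sequence of distinct points. By telescoping, the jumps of $\psi$ along each orbit add up to zero.

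It follows that $\psi$ is a linear combination, with coefficients in $V$, of the constant $1$ and of indicator functions of arcs whose lengths lie in $\mathbb Z+\vartheta\mathbb Z$. Hence $th=\int\psi\in V+\vartheta V$. This set is countable and independent of $c$. $\square$

## 4 Loss of piecewise constancy

Both counterexamples use the $1$-periodic functions
$$
\omega(s)=\operatorname{dist}(s,\mathbb Z),\qquad v=\min\{\tfrac38,\max\{\tfrac18,\omega\}\},\qquad \eta(s)=1+128\int_{1/4}^s(v-\omega)\,dr .
$$
Direct integration shows that
$$
\eta=1\text{ on }[\tfrac18,\tfrac38],\qquad\eta=-1\text{ on }[\tfrac58,\tfrac78],\qquad|\eta|\le1,\qquad|\eta'|\le16 .
$$
We also use that, by mollification,
$$
\Big|\int_Tw\,\partial_i\zeta\,dx\Big|\le\|\zeta\|_\infty\,|D_iw|(T)\qquad\text{whenever }\zeta,\partial_i\zeta\in L^\infty(T). \tag{5}
$$

### 4.1 Oblique level sets in dimension three

**Theorem 4.1.** *Let $\Lambda\subset\mathbb R^3$ be resonant. There are $f\in PCR(T)$, $\alpha>0$ and $t\in(0,\frac12)$ such that $u$ takes infinitely many values and*
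$$
\{u>t\}=\{x:\omega(px_1+qx_2)>t\}.
$$
*Suppose that $\Lambda=\Lambda((\vartheta,-\vartheta),h)$, where $\vartheta$ is irrational and $h$ is sufficiently small depending on $\vartheta$. Then one can take $\alpha=1/512$ and $f=\mathbf 1_{B+\Lambda}$ with $B=(0,\frac12)^2\times(0,h)$.*

*Proof.* After reflections we have $p,q>0$. We use the coordinates $s=px_1+qx_2$, $y=x_1$ and $x_3$. Since $(p,q,0)$ generates $\Xi$, we have $s(\Lambda)=\mathbb Z$. The lattice vectors with $s=0$ form a lattice $\Gamma$ in the $(y,x_3)$-plane. It contains no nonzero vertical vector, so $\pi_1(\Gamma)$ is dense in $\mathbb R$.

For $L>0$ let $A=p\det\Gamma/L$, where $\det\Gamma$ is the covolume, and define
$$
B=\Big(0,\frac1{2p}\Big)\times\Big(0,\frac1{2q}\Big)\times(0,L),\qquad f=A\sum_{\lambda\in\Lambda}\mathbf 1_{B+\lambda},\qquad\alpha=\frac1{256(p+q)} .
$$
For $\tau>0$ put
$$
\beta_\tau=A\sum_{\gamma\in\Gamma}\mathbf 1_{\gamma+(-\frac{\tau}{2p},\frac{\tau}{2p})\times(0,L)} .
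$$
This $\Gamma$-periodic function has mean $\tau$ and is nondecreasing in $\tau$. Computing the sections of $B$, we find
$$
f=\beta_{\omega(s)}\Big(y-\frac s{2p},x_3\Big)\qquad\text{for }0<s<1 .
$$

Choose $\tau_-<t<\tau_+$ in $(\frac18,\frac38)\cap p\,\pi_1(\Gamma)$ with $|\tau_\pm-t|\ge\frac1{16}$. By Lemma 4.2 below, for large $L$ there are $\Gamma$-periodic functions $\zeta_\tau$ such that
$$
\beta_\tau-\tau=\partial_3\zeta_\tau,\qquad\|\zeta_\tau\|_\infty<\alpha\qquad\text{for }\tau\in\{\tau_-,t,\tau_+\}. \tag{6}
$$
In the special case of the theorem we have $p=q=1$, $\Gamma=\mathbb Z(1,0)+\mathbb Z(\vartheta,h)$ and $\det\Gamma=h$. There we take $L=h$ instead, so that $f=\mathbf 1_{B+\Lambda}$. If $\zeta_\tau$ solves the equation in (6) for $h=1$, then $h\zeta_\tau(y,x_3/h)$ solves it for general $h$. So (6) holds for small $h$.

Let $E=\{\omega(s)>t\}$ and
$$
\kappa(s)=\begin{cases}\tau_+,&\omega(s)\ge\tau_+,\\ \tau_-,&\omega(s)\le\tau_-,\\ t,&\text{otherwise.}\end{cases}
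$$
Define $\zeta=\zeta_{\kappa(s)}(y-\frac s{2p},x_3)$ for $0<s<1$, and extend it $\Lambda$-periodically. We have $\kappa\le\omega$ on $E$ and $\kappa\ge\omega$ outside $E$. By the monotonicity of $\beta_\tau$, it follows that $f-\partial_3\zeta\ge\kappa(s)$ on $E$ and $f-\partial_3\zeta\le\kappa(s)$ outside $E$. Now set
$$
g=f-t-\partial_3\zeta+\alpha(\partial_1+\partial_2)[\eta(s)] .
$$
The last term equals $\eta'(s)/256$. Its modulus is at most $\frac1{16}$, and it vanishes wherever $\kappa=t$. Hence $g\ge0$ on $E$ and $g\le0$ outside $E$.

For every $w:T\to[0,1]$, inequality (5) gives
$$
F_t(w)\ge-\int_Tgw\,dx+(\alpha-\|\zeta\|_\infty)|D_3w|(T)\ge-\int_Eg\,dx. \tag{7}
$$
Both inequalities are equalities for $w=\mathbf 1_E$. Indeed, $\mathbf 1_E$ is independent of $x_3$. It jumps up at $s=t$, where $\eta=1$, and down at $s=1-t$, where $\eta=-1$.

So $\mathbf 1_E$ minimizes $F_t$, and every minimizer $w$ satisfies $D_3w=0$. The Fourier coefficients of such a $w$ are supported in $\Xi$, so $w$ depends on $s$ only. In (7) we may then replace $g$ by its mean over the tori $\{s=\mathrm{const}\}$, which is
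$$
\omega(s)-t+\eta'(s)/256 .
$$
This mean is strictly positive on $E$ and strictly negative almost everywhere outside $E$. Therefore $\mathbf 1_E$ is the only minimizer, and Lemma 2.1 gives $E_t=E$.

If $u$ took finitely many values, we would have $E_{t'}=E$ for some $t'\in(t,\frac12)$. But $E'=\{\omega(s)>t'\}$ satisfies $J(\mathbf 1_{E'})=J(\mathbf 1_E)$, and so
$$
F_{t'}(\mathbf 1_E)-F_{t'}(\mathbf 1_{E'})=\int_{E\setminus E'}(t'-\omega(s))\,dx>0 .
$$
This contradicts Lemma 2.1. $\square$

The missing lemma is a continuous form of Hecke's observation [4] that an arc with length in $\mathbb Z+\vartheta\mathbb Z$ has bounded remainder for the rotation by $\vartheta$.

**Lemma 4.2.** *Let $0<\tau\in p\,\pi_1(\Gamma)$. For every $L>0$ there is a bounded $\Gamma$-periodic function $\zeta_\tau$ with $\beta_\tau-\tau=\partial_3\zeta_\tau$. It can be chosen so that $\|\zeta_\tau\|_\infty\to0$ as $L\to\infty$.*

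*Proof.* Take $\gamma\in\Gamma$ with $\gamma_1=\tau/p$. Let $\mu_0$ be the $\Gamma$-periodization of the measure $dy$ on the segment from $0$ to $(\gamma_1,0)$. Define $\mu_1$ in the same way from the segment joining $0$ to $\gamma$.

Up to sign, $\mu_0-\mu_1$ is the $x_3$-derivative of the periodized indicator function of the triangle between the two segments. The measure $\mu_1$ is a constant multiple of $dy$ on the equidistant parallel lines $\Gamma+\mathbb R\gamma$. It therefore differs from its mean density $\gamma_1/\det\Gamma$ by the $x_3$-derivative of a periodic sawtooth function. Thus
$$
(p\det\Gamma)\,\mu_0-\tau=\partial_3\zeta_0,
$$
where $\zeta_0$ is periodic, bounded and piecewise affine. We may assume that $\zeta_0$ has mean zero.

Convolve this identity in $x_3$ with $L^{-1}\mathbf 1_{(0,L)}$, and translate it by $-\gamma_1/2$ in $y$. The left side becomes $\beta_\tau-\tau$. The values of the resulting $\zeta_\tau$ are means of $\zeta_0$ over vertical segments of length $L$. Vertical lines are dense in $\mathbb R^2/\Gamma$, and $\zeta_0$ is Riemann integrable. By Weyl's equidistribution theorem, these means tend to zero uniformly. $\square$

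Theorems 3.2 and 4.1 together show that a layered lattice preserves PCR if and only if it is not resonant. For the videos of Example 2.1, piecewise constancy is therefore preserved for all rational velocities and for almost all real ones, and it fails for a dense set of velocities.

### 4.2 A continuous solution in dimension four

In the preceding proof, only special sections of the box had bounded remainder. With two independent drifts, all sections can be treated at once.

**Theorem 4.3.** *For almost every $(\vartheta_1,\vartheta_2)\in\mathbb R^2$ there is an $h_0>0$ with the following property. Let $0<h<h_0$, and let $\Lambda\subset\mathbb R^4$ be generated by*
$$
e_1,\quad e_2,\quad(\vartheta_1,-\vartheta_1,h,0),\quad(\vartheta_2,-\vartheta_2,0,h).
$$
*Let $f=\mathbf 1_{B+\Lambda}$ with $B=(0,\frac12)^2\times(0,h)^2$, and let $\alpha=1/256$. Then the minimizer of (1) is $u(x)=v(x_1+x_2)$.*

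*Proof.* Put $s=x_1+x_2$. On $\mathbb R^2/\mathbb Z^2$ consider the function $\psi=\mathbf 1_{(0,1/2)^2}-\omega(s)$ and the commuting translations
$$
U_l\varphi(x_1,x_2)=\varphi(x_1-\vartheta_l,x_2+\vartheta_l),\qquad l=1,2 .
$$
For $m\ge0$ and $N=2^m$ define
$$
A_m=N^{-2}\sum_{0\le j_1,j_2<N}U_1^{j_1}U_2^{j_2}.
$$
On each circle $\{s=\mathrm{const}\}$, parametrized by $x_1$, the function $\psi$ is the indicator function of an arc minus the length of that arc. Hence $\|A_m\psi\|_\infty\le d_m$, where $d_m$ is the discrepancy of the $N^2$ points $j_1\vartheta_1+j_2\vartheta_2$ modulo one.

Following [9], we estimate $d_m$ on average. The Erdős–Turán inequality [8, Chap. 2, Thm. 2.5] gives
$$
d_m\le C\Big(N^{-2}+\sum_{\nu=1}^{N^2}\frac1\nu\prod_{l=1}^2\Big|\frac1N\sum_{j=0}^{N-1}e^{2\pi i\nu j\vartheta_l}\Big|\Big).
$$
By the $L^1$-bound for the Dirichlet kernel, each factor in the product has integral at most $C(m+1)/N$ over $\vartheta_l\in[0,1]$. Thus $\int_{[0,1]^2}d_m\le C(m+1)^34^{-m}$. It follows that
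$$
D:=\sum_{m\ge0}2^md_m<\infty
$$
for almost every $(\vartheta_1,\vartheta_2)$. Fix such a pair and put $h_0=\alpha/D$.

Next we telescope, as in [11]. We have $\psi=\sum_{m\ge0}(A_m-A_{m+1})\psi$ uniformly, and
$$
A_m-A_{m+1}=\Big(\frac{1-U_1^N}2+\frac{1-U_2^N}2\,\frac{1+U_1^N}2\Big)A_m,\qquad U_l^N-1=(U_l-1)\sum_{j=0}^{N-1}U_l^j .
$$
Summation over $m$ yields measurable functions $g_1,g_2$ with
$$
\psi=(U_1-1)g_1+(U_2-1)g_2,\qquad\|g_l\|_\infty\le D .
$$

Write $x_{l+2}=h(j_l+r_l)$ with $j_l\in\mathbb Z$ and $0\le r_l<1$, and define
$$
\zeta_l(x)=h\,U_1^{j_1}U_2^{j_2}\big[(1-r_l)g_l+r_lU_lg_l\big](x_1,x_2).
$$
Each $\zeta_l$ is $\Lambda$-periodic, is Lipschitz continuous in $x_{l+2}$, and satisfies $\|\zeta_l\|_\infty\le hD<\alpha$. Moreover,
$$
\partial_3\zeta_1+\partial_4\zeta_2=U_1^{j_1}U_2^{j_2}\psi=f-\omega(s).
$$
Since $\omega-v=-2\alpha\eta'$, we arrive at
$$
f-v(s)=-\alpha(\partial_1+\partial_2)[\eta(s)]+\partial_3\zeta_1+\partial_4\zeta_2 .
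$$
By (5), the inequality in (2) holds with $u=v(s)$. For $w=v(s)$ its left side equals
$$
2\alpha\int_T\eta(s)v'(s)\,dx=2\alpha\int_T|v'(s)|\,dx=\alpha J(w).
$$
Thus (2) is satisfied. $\square$

**Remark 4.1.** Passing to $\Lambda\times\mathbb Z^{n-4}$, we obtain in every dimension $n\ge4$ a binary PCR datum whose solution is nonconstant and Lipschitz continuous.

### 4.3 Bounded domains

Let $\Lambda$, $f$ and $\alpha$ be as in the special case of Theorem 4.1 ($n=3$) or as in Theorem 4.3 ($n=4$). Denote by $u_R$ the minimizer of the ROF functional on the cube $\Omega_R=(-R,R)^n$ with datum $f|_{\Omega_R}$. It is PCR by [7]. Fix a fundamental parallelotope $P$ of $\Lambda$. We call the translates $P+\lambda\subset\Omega_R$, $\lambda\in\Lambda$, the *cells*. The datum is the same binary pattern on all of them.

**Corollary 4.4.** *For each fixed $K$, the proportion of cells on which $u_R$ takes at most $K$ values is $O(1/R)$ as $R\to\infty$. For $n=4$ and large $R$, this proportion is at most $CK^2/R$, with $C$ independent of $K$ and $R$.*

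*Proof.* Let $\mathcal E$ be the ROF functional on $\Omega_R$. By truncation, $0\le u,u_R\le1$. Embed $\overline{\Omega_R}$ in a large torus as in Remark 2.1, and replace $u$ by $u_R$ in $\Omega_R$. The minimality of $u$ gives $\mathcal E(u)\le\mathcal E(u_R)+\alpha\mathcal H^{n-1}(\partial\Omega_R)$. By strong convexity,
$$
\tfrac12\|u-u_R\|_{L^2(\Omega_R)}^2\le\mathcal E(u)-\mathcal E(u_R)\le CR^{n-1}.
$$

Since $u$ takes infinitely many values, it has a positive distance $\varepsilon_K$ in $L^2(P)$ from the functions with at most $K$ values. So $u_R$ takes at most $K$ values on no more than $CR^{n-1}/\varepsilon_K^2$ cells. The total number of cells is of order $R^n$.

For $n=4$, the function $u$ is uniformly distributed over $(\frac18,\frac38)$ on half of $P$. The points within $1/(16K)$ of $K$ given numbers cover at most half of this interval. Hence $\varepsilon_K\ge c/K$. $\square$

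## 5 Conclusion

By [7], the $\ell^1$-anisotropic ROF model preserves piecewise constancy on rectilinear domains, regardless of the dimension. On flat tori of dimension $n\ge2$ we have found that
$$
\text{every lattice in }\mathbb R^n\text{ preserves PCR}\quad\Longleftrightarrow\quad n=2 .
$$
Averaging still ties every bounded face of a regular level set to a face of the datum (Lemma 3.1). From dimension three on, however, a level set can be bounded by an oblique torus in which a coordinate line is dense. For layered lattices in $\mathbb R^3$ this is the only obstruction, and it affects at most countably many levels. In $\mathbb R^4$ it can affect every level between the minimum and the maximum of $u$. In that example no partition of the torus into finitely or countably many pieces represents the solution exactly.

Three-dimensional lattices which are neither layered nor resonant, for any ordering of the coordinates, are not covered by our results. We do not know whether they preserve PCR.
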